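# The Regret Exponent of Safe Continuing Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns on a live system has a single trajectory, and that trajectory must itself be safe. We determine what this requirement costs. The agent controls a finite Markov decision process known to lie in a semialgebraic set of models. It cannot be restarted, knows one safe way back to its initial state, and must remain in the safe set forever with probability $1-\delta$ under every model in the set. We show that each model $P$ has a rational exponent $\rho(P)\in[0,1]$, defined by a finite-dimensional optimization problem, that governs the regret. A single algorithm, safe at any prescribed level, has regret at most $T^{\rho(P)+o(1)}$ on all models at once. When $\rho(P)>0$ and $\delta$ is small, every safe learner has regret of order at least $T^{\rho(P)}$, even one designed for $P$. Every rational exponent occurs. Fractional exponents describe behavior that can be learned safely although no amount of data certifies it as safe.

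## I. Introduction

A controller that learns while it operates is judged by everything it does, including the actions it takes to gather data. Constrained reinforcement learning can produce policies that remain in a safe set with high probability [2], but that guarantee concerns the result of training. Calvo-Fullana, Chamon, and Paternain [1] identified two further requirements: the system must not be restarted, and the learning trajectory must be safe. They gave conditions under which gradients computed without restarts are improvement directions, and left the second requirement open.

Existing guarantees are mostly of two kinds. The first bounds regret and cumulative constraint violation, in some cases without restarts [3]. Such bounds tolerate accidents, and an agent that can afford one accident per state-action pair may simply try everything and discard what fails. The second kind avoids accidents by restricting the agent to actions that its knowledge shows to be safe [4], [5], [6]. Closest to our setting, Roderick, Nagarajan, and Kolter [6] guarantee safety along an infinite trajectory, using known analogies between pairs and a known lower bound on nonzero transition probabilities. For finitely many candidate models, Chatterjee et al. [7] decide whether an objective can be met with probability arbitrarily close to one.

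Regret bounds for safe learning are known for particular families, including linear systems [8], [9] and episodic problems with a safe prior policy [10]. Saligrama [11] relates safe adaptation to the information available before a commitment, and Zuo et al. [12] give instance-dependent bounds under step-wise constraints. Without safety constraints there is a general theory: Graves and Lai [13] determine the optimal regret of each model in a given class, and it is logarithmic. To our knowledge, no counterpart exists for a learner that must never have an accident.

This paper provides one, at the level of exponents, for finite systems with a known fallback and any prior knowledge expressible by polynomial inequalities. We assume no safety margin and no lower bound on probabilities. The answer comes from a race between risk and evidence. A behavior can be repeated only while the models that the data cannot exclude make it harmless for that many repetitions. The behaviors that would supply more data are limited in the same way. We measure how much suboptimal experience a learner can have and still be unable to proceed. This quantity grows like a rational power of the horizon, bounds the regret of every safe learner from below, and is attained by one algorithm.

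Several ingredients are borrowed. The layered growth of the explorable set follows [5], [6], filtering actions is the idea of shielding [14], and counting doublings of visit counts is from [15]. Our change of measure is a standard Hellinger argument in the style of Le Cam [16]. The use of real algebraic geometry to obtain rational exponents in sequential decision problems goes back to Bewley and Kohlberg [17].

## II. Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $s_0\in\mathcal S_{\rm safe}\subset\mathcal S$. Write $\mathcal X=\mathcal S_{\rm safe}\times\mathcal A$ for the set of *pairs*, $K=|\mathcal X|$, and $x_t=(s_t,a_t)$. The reward $r:\mathcal X\to[0,1]$ is known. A *model* $Q$ assigns a distribution $Q(\cdot|x)$ on $\mathcal S$ to each pair. The first visit to an unsafe state is an *accident* and ends the trajectory. The *hazard* of a pair is
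$$h_Q(x)=Q(\mathcal S\setminus\mathcal S_{\rm safe}\mid x).$$

Prior knowledge is a set $\mathcal M$ of models that contains the true model $P$. A *learner* is any randomized, history-dependent rule for choosing actions. We apply the safety notion of [1] to the learner itself.

**Definition 1.** A learner is *$(1-\delta)$-safe* if $\mathbb P_Q\big(s_t\in\mathcal S_{\rm safe}\text{ for all }t\ge0\big)\ge1-\delta$ for every $Q\in\mathcal M$.

Some form of returnability [4] is needed for one learner to do well on all models, since two one-way doors cannot in general be compared from outside.

**Assumption 1.** A *fallback* rule, possibly history-dependent, is known. For each $Q\in\mathcal M$ there is an integer $D_Q$ with the following property. After any accident-free history whose transitions are possible under $Q$, the fallback almost surely reaches $s_0$ at a later time without an accident, in at most $D_Q$ expected steps.

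A safe stationary policy under which $s_0$ is reachable from every safe state is an example. The fallback is not a restart. It takes time, and its steps are charged to the regret.

**Assumption 2.** The set $\mathcal M$ is semialgebraic, that is, a finite union of sets defined by finitely many polynomial equations and inequalities in the transition probabilities.

This covers finite classes, interval and linear mixture models, Lipschitz relations between pairs, and piecewise polynomial parametrizations. The set need not be closed or convex.

On a single trajectory, the discounted return from $s_0$ is essentially settled in the first few steps, so we measure long-run reward. Say that a state is *reachable through* $W\subset\mathcal X$ if some path from $s_0$ leads to it using pairs in $W$ and transitions of positive probability under $P$. Let $Z$ be the set of pairs with $h_P=0$ whose state is reachable through pairs with $h_P=0$. An agent that knows $P$ and takes no risk is confined to $Z$.

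By Assumption 1, $Z$ is a communicating decision process. Its optimal average reward $g^\star$ therefore satisfies the optimality equation [18, Chs. 8–9]: there is a function $v$ such that
$$\Delta(x):=g^\star+v(s)-r(x)-\sum_{s'}P(s'|x)v(s')\ \ge0,\qquad x=(s,a)\in Z,\tag{1}$$
with equality for some action at each state. Fix such a $v$. Set $\Delta=1$ outside $Z$ and after an accident, and define
$$\mathrm{Reg}(T)=\sum_{t<T}\Delta(x_t).\tag{2}$$
This is the usual pseudo-regret. On trajectories in $Z$, it differs from $Tg^\star-\sum_{t<T}r(x_t)$ by a martingale and a bounded term.

Long-run behavior is built from loops. A *loop* of a kernel is a nonempty set $C\subset\mathcal X$, with one action for each of its states, under which those states form a closed irreducible class. Its *gain* is its stationary average reward. Unless stated otherwise, loops are loops of $P$ contained in $Z$. A loop is *optimal* if its gain is $g^\star$. Averaging (1) under the stationary distribution shows that $C$ is optimal exactly when $\Delta=0$ on $C$.

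## III. Shielded Learning Without Restarts

We compare models by the squared Hellinger distances
$$d_x(P,Q)=\sum_{s}\Big(\sqrt{P(s|x)}-\sqrt{Q(s|x)}\Big)^2 .$$
Recall that $\sqrt{d_x}$ obeys the triangle inequality, that $d_x$ is at most the relative entropy, and that $d_x\le\|P(\cdot|x)-Q(\cdot|x)\|_1\le2\sqrt{d_x}$.

Let $N_t(x)$ count the uses of $x$ before time $t$, and let $\hat P_t$ be the empirical kernel. With $\beta(m)=(|\mathcal S|+2)\log(m+1)+\log(2K/\delta)$, define
$$\mathcal M_t=\big\{Q\in\mathcal M:\ N_t(x)\,d_x(\hat P_t,Q)\le\beta(N_t(x))\text{ whenever }N_t(x)\ge1\big\}.$$
Put $\bar h_t(x)=\sup_{Q\in\mathcal M_t}h_Q(x)$, or $\bar h_t(x)=1$ if $\mathcal M_t$ is empty.

Time is divided into *epochs* $k=1,2,\dots$ of exactly $2^k$ steps. Epoch $k$ contains at most $L_k$ *stages*, and in each stage every pair has a risk budget $\eta_k$, where
$$L_k=1+2^{K+1}(k+1)(Kk+1),\qquad \eta_k=\frac{\delta}{2KL_k\,k(k+1)}.$$

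Every action other than a fallback action is a *request*. A request for $x$ at time $t$ costs $\bar h_t(x)$. It is executed if this cost, added to the costs of the earlier executed requests for $x$ in the stage, is at most $\eta_k$. Otherwise it is *refused*, which takes no time. The shield thus permits a pair to be used without ever being certified.

A *probe* calls the fallback until $s_0$ is reached. It then requests $|\mathcal S|$ uniformly random actions in succession, stopping at the first refusal.

**Algorithm 1** (epoch $k$, abandoned as soon as its $2^k$ steps have elapsed).

1. *Survey (one stage).* Make $\lceil2^{\sqrt k}\rceil$ probes.
2. *Estimate.* Let $\mathcal X_k$ be the set of pairs used at least $k^4$ times so far. List the subsets of $\mathcal X_k$ that are loops of the empirical kernel. Call a listed loop *favored* if its empirical gain is within $1/k$ of the largest.
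3. For each *level* $j=0,\dots,k$, perform $Kk+1$ *sweeps*. A sweep does the following for each listed loop $C$.
   - *Travel (one stage).* Make up to $k$ probes, stopping as soon as the system is in a state of $C$.
   - *Run (one stage).* If $C$ was reached, request its actions until one is refused or, if $C$ is not favored, until $2^j$ steps have been taken.
4. Call the fallback repeatedly.

**Proposition 1.** *For every $P\in\mathcal M$, with probability at least $1-\delta$, Algorithm 1 has no accident and $P\in\mathcal M_t$ for all $t$. In particular, it is $(1-\delta)$-safe.*

*Proof.* Generate the outcomes of successive uses of each pair from an independent i.i.d. sequence. By the method of types [19, Thm. 11.2.1], the empirical law of the first $m$ outcomes has relative entropy above $z/m$ with respect to the true law with probability at most $(m+1)^{|\mathcal S|}e^{-z}$. Taking $z=\beta(m)$ and summing over pairs and $m\ge1$, we find that $P$ ever leaves $\mathcal M_t$ with probability at most $\delta/2$.

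Fallback steps almost surely have zero hazard. While $P\in\mathcal M_t$, the hazard of a request is at most its cost. The probability of an accident caused by a step taken while $P\in\mathcal M_t$ is therefore
$$\mathbb E\sum_t h_P(x_t)\mathbf 1\{P\in\mathcal M_t\}\le\sum_kKL_k\eta_k=\delta/2.\qquad\blacksquare$$

It remains to determine how much reward the algorithm loses, and whether another safe learner could lose less.

## IV. The Regret Exponent

Fix $P\in\mathcal M$. For a vector of sample sizes $n\in[0,\infty)^{\mathcal X}$, the models that are hard to distinguish from $P$, and the *residual hazard* they leave, are
$$\mathcal M(n)=\{Q\in\mathcal M:\ n(y)\,d_y(P,Q)\le1\text{ for all }y\},\qquad \omega(x;n)=\sup_{Q\in\mathcal M(n)}h_Q(x).\tag{3}$$
The function $\omega(x;\cdot)$ is nonincreasing and at least $h_P(x)$.

Set $B_0=\emptyset$. Let $B_{i+1}$ consist of the pairs $x$ whose state is reachable through $B_i$ and for which $\omega(x;m\mathbf 1_{B_i})\to0$ as $m\to\infty$. These sets increase, so $B:=B_K=B_{K+1}$. We call $B$ the *explorable set*. It is contained in $Z$.

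For a loop $C$, write $n(C)=\min_{x\in C}n(x)$ and $\omega(C;n)=\max_{x\in C}\omega(x;n)$.

**Definition 2.** Let $T\ge1$, $\eta\in(0,1)$, and $R\in[1,T]$. A loop $C$ is *$\eta$-blocked* at $n$ if
$$n(C)\,\omega(C;n)\ge\eta.\tag{4}$$
A vector $n\in[1/\eta,T]^B$, extended by zero outside $B$, is a *$(T,\eta,R)$-impasse* if every loop $C\subset B$ either is $\eta$-blocked at $n$, or is suboptimal and has $n(C)\ge R$. Define
$$\Gamma(T,\eta)=\sup\big(\{1\}\cup\{R\in[1,T]:\text{a }(T,\eta,R)\text{-impasse exists}\}\big).\tag{5}$$

Condition (4) says that collecting $n(C)$ more samples along $C$ is risky under some model that is still plausible. At an impasse, all explorable optimal loops are blocked in this way. Any loop that remains available is suboptimal and has already been sampled $R$ times. Our main result is that $\Gamma$ determines the optimal regret.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $P\in\mathcal M$.*

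*(a) There is a rational number $\rho=\rho(P)\in[0,1]$ such that, for every sufficiently small $\eta$, the ratio $\Gamma(T,\eta)/T^\rho$ has a finite positive limit as $T\to\infty$.*

*(b) Suppose $\rho>0$. For every $\nu\in(0,1)$ there are $\delta_0,c,T_0>0$ such that every $(1-\delta_0)$-safe learner satisfies*
$$\mathbb P_P\big(\mathrm{Reg}(T)\ge c\,T^{\rho}\big)\ge1-\nu\qquad\text{for all }T\ge T_0.$$

*(c) There is $b<\infty$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ Algorithm 1 has no accident and*
$$\mathrm{Reg}(T)\le\Big(T^{\rho}+2^{\sqrt{\log_2T}}\Big)(\log T)^b\qquad\text{for all sufficiently large }T.$$

For $\rho>0$ the two bounds agree up to logarithmic factors. There is also a gap: either the regret can be made polynomially smaller than $T$ at every risk level, or it is linear at all small risk levels.

Unlike the lower bound of [13], part (b) does not ask the learner to perform well on other models. It applies to a learner built for $P$ alone, provided that it is safe on $\mathcal M$. Algorithm 1, which is told neither $P$ nor $\rho$, does essentially as well. The restriction to small $\delta_0$ is natural, since a learner with a large risk allowance can gamble on a passage that it has no way to examine.

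The exponent is computable when the data are real algebraic. Quantifier elimination determines $B$ and the optimal loops. It also decides, for each rational in turn, whether that rational satisfies (a).

### A. Proof of part (a)

We use four standard facts from real algebraic geometry [20, Ch. 2], [21, Chs. 2–3].

- Sets and functions defined by first-order formulas in semialgebraic data are semialgebraic.
- Semialgebraic subsets of $\mathbb R$ are finite unions of points and intervals.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- As $u\to\infty$, a semialgebraic function of one variable is eventually zero or is asymptotic to $cu^q$, with $c\ne0$ and $q$ rational.

The following lemma contains (a). It is the only place in the proof where Assumption 2 is used.

**Lemma 1.** *(i) There is $\alpha>0$ such that $\omega(x;m\mathbf 1_{B_i})\le m^{-\alpha}$ for all $i$, all $x\in B_{i+1}$, and all large $m$.*

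*(ii) There are a rational $\rho\in[0,1]$ and constants $\eta_\star,a>0$ such that, for each $\eta<\eta_\star$, the ratio $\Gamma(T,\eta)/T^\rho$ has a finite positive limit and*
$$\Gamma(T,\eta)\le\eta^{-a}T^\rho\qquad\text{for all }T\ge1.\tag{6}$$

*Proof.* The set $B$ and the lists of loops and optimal loops are fixed finite objects. Hence (3)–(5) define semialgebraic functions. A semialgebraic function that tends to zero does so at least at a polynomial rate, which gives (i).

Since $1\le\Gamma\le T$, for each $\eta$ we have $\Gamma(T,\eta)\sim c(\eta)T^{q(\eta)}$ with $c(\eta)>0$ and rational $q(\eta)\in[0,1]$. Let $\sum f_{ij}(\eta)T^i\Gamma^j=0$ be a nontrivial polynomial relation, written with only the nonzero polynomials $f_{ij}$. If $\eta$ is not one of their finitely many roots, two different terms must have the same order as $T\to\infty$. Then $i+jq(\eta)=i'+j'q(\eta)$ with $j\ne j'$. It follows that $q$ takes finitely many values.

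Each level set of $q$ is semialgebraic, so $q$ equals a constant $\rho$ on an interval $(0,\eta_\star)$. On this interval, $\eta\mapsto\sup_{T\ge1}\Gamma(T,\eta)/T^\rho$ is finite and semialgebraic. After decreasing $\eta_\star$, it is therefore at most $\eta^{-a}$ for some $a$. $\blacksquare$

### B. Proof of part (b)

We show that a safe learner can leave an impasse only by repeating a suboptimal pair. The first lemma says that a pair can be sampled often only along loops.

**Lemma 2.** *There is $G=G(P)\ge1$ with the following property. Let $x\in W\subset Z$, and suppose no loop contained in $W$ contains $x$. Then, from any history and under any learner, the expected number of uses of $x$ before the next use of a pair outside $W$ is at most $G$.*

*Proof.* Let $x=(s,a)$. Consider maximizing the probability of reaching $s$ while using only pairs in $W$. One deterministic stationary policy $\pi$ is optimal from all states [22, Sec. 10.6]. Let $q$ be the optimal probability averaged over the successor of $x$.

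If $q=1$, then playing $a$ at $s$ and $\pi$ elsewhere returns to $s$ almost surely within $W$. The recurrent class of $s$ would then be a loop in $W$ containing $x$. Hence $q<1$.

Each use of $x$ is followed by another, before $W$ is left, with conditional probability at most $q$. The expected number of uses is thus at most $1/(1-q)$. Take the maximum over the finitely many choices of $(W,x)$. $\blacksquare$

Let $\mathcal G_t$ be generated by the history up to and including $a_t$.

**Lemma 3.** *Let $\tau$ be a $(\mathcal G_t)$-stopping time with $\mathbb E_P\tau<\infty$, up to which there is no accident under $P$. Put $I=\mathbb E_P\sum_{t<\tau}d_{x_t}(P,Q)$. For every $E\in\mathcal G_\tau$ with $E\subset\{\tau<\infty\}$,*
$$\mathbb P_P(E)\le e\,\mathbb P_Q(E)+72I.$$

*Proof.* Let $\xi_t=\sqrt{Q(s_{t+1}|x_t)/P(s_{t+1}|x_t)}-1$ and $d_t=d_{x_t}(P,Q)$. Then $\mathbb E_P[\xi_t|\mathcal G_t]=-d_t/2$ and $\mathbb E_P[\xi_t^2|\mathcal G_t]\le d_t$. With all sums over $t<\tau$, Markov's inequality and the orthogonality of martingale increments give
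$$\mathbb P_P\Big(\sum\xi_t^2>\tfrac14\Big)\le4I,\qquad \mathbb P_P\Big(\sum d_t>\tfrac14\Big)\le4I,\qquad \mathbb P_P\Big(\sum(\xi_t+\tfrac{d_t}2)<-\tfrac18\Big)\le64I.$$

Outside these three events, $|\xi_t|\le1/2$ for all $t<\tau$ and $\sum\xi_t\ge-1/4$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, the likelihood ratio $\Lambda=\prod_{t<\tau}(1+\xi_t)^2$ is then at least $1/e$. Therefore
$$\mathbb P_Q(E)\ge\mathbb E_P[\Lambda\mathbf 1_E]\ge\big(\mathbb P_P(E)-72I\big)/e.\qquad\blacksquare$$

Fix $\varepsilon\in(0,1)$, to be chosen below, and $\eta<\min\{\varepsilon,\eta_\star\}$. Since $\rho>0$, for all large $T$ there is a $(T,\eta,R)$-impasse $n$ with $R\ge\Gamma(T,\eta)/2$. Consider any $(1-\delta_0)$-safe learner.

*Step 1: a stopping time.* Mark one pair $x_C$ in each loop $C\subset B$.

- If $C$ is blocked, use (4) to choose $x_C\in C$ and $Q_C\in\mathcal M(n)$ with $h_{Q_C}(x_C)\ge\eta/(2n(C))$.
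- Otherwise $C$ is suboptimal and $n(C)\ge R$. Choose $x_C\in C$ with $\Delta(x_C)>0$.

Call $x\notin B$ a *frontier pair* if its state is reachable through $B$. Because $B_{K+1}=B$, there is $\kappa>0$ such that $\omega(x;m\mathbf 1_B)\ge\kappa$ for all frontier pairs and all $m$. Since $n\le T\mathbf 1_B$, each frontier pair has a model $Q_x\in\mathcal M(n)$ with $h_{Q_x}(x)\ge\kappa/2$.

Let $\tau$ be the first time at which the learner selects a pair outside $B$, or selects some $x_C$ whose number of uses, including the present one, exceeds $\varepsilon n(C)$. We say that this pair or loop *triggers* $\tau$. Under $P$ there is no accident up to $\tau$, and a triggering pair outside $B$ is a frontier pair.

*Step 2: little is learned before $\tau$.* Fix $x\in B$ and let $W=B\setminus\{x_C:C\ni x\}$. Before $\tau$, each removed pair $x_C$ is used at most $\varepsilon n(C)\le\varepsilon n(x)$ times. This bounds the uses of $x$ if $x$ is itself removed.

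If $x$ is not removed, it lies in no loop contained in $W$. The time before $\tau$ then splits into at most $1+K\varepsilon n(x)$ stretches within $W$, separated by uses of removed pairs, and Lemma 2 applies to each stretch. Since $\varepsilon n(x)\ge\varepsilon/\eta\ge1$, both cases give
$$\mathbb E_PN_\tau(x)\le2GK\varepsilon\,n(x).$$
Summing over $x\in B$, and using $n(x)\le T$ and (3), we obtain
$$\mathbb E_P\tau\le2GK^2\varepsilon T,\qquad \mathbb E_P\sum_{t<\tau}d_{x_t}(P,Q)\le2GK^2\varepsilon\quad\text{for all }Q\in\mathcal M(n).\tag{7}$$

*Step 3: risky triggers are unlikely.* An accident ends the trajectory, so its probability under $Q$ equals $\sum_xh_Q(x)\,\mathbb E_QN_\infty(x)$. This is at most $\delta_0$.

By Markov's inequality, a blocked loop $C$ triggers $\tau$ with probability at most $2\delta_0/(\varepsilon\eta)$ under $Q_C$. Likewise, a frontier pair $x$ triggers it with probability at most $2\delta_0/\kappa$ under $Q_x$. There are at most $K+2^K$ such events. By Lemma 3 and (7), the probability under $P$ that one of them occurs, or that $\tau\ge T$, is at most
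$$(K+2^K)\left(\frac{2e\,\delta_0}{\min\{\varepsilon\eta,\kappa\}}+144\,GK^2\varepsilon\right)+2GK^2\varepsilon.$$
Choose $\varepsilon$, then $\eta$, then $\delta_0$, so that this is at most $\nu$. These choices do not depend on $T$ or on the learner.

*Step 4: conclusion.* On the remaining event, $\tau<T$ and $\tau$ is triggered by an unblocked loop $C$. Then $x_C$ has been used more than $\varepsilon R$ times before time $T$, so
$$\mathrm{Reg}(T)\ge\varepsilon\Delta_{\min}\Gamma(T,\eta)/2,$$
where $\Delta_{\min}$ is the least positive value of $\Delta$. Part (a) now gives (b). $\blacksquare$

### C. Proof of part (c)

We show that whenever Algorithm 1 completes a level, its own visit counts form an impasse.

If $B$ contains no optimal loop, then $T\mathbf 1_B$ is a $(T,\eta,T)$-impasse for $T\ge1/\eta$. Hence $\rho=1$, and (c) holds because $\Delta$ is bounded. Assume from now on that $B$ contains an optimal loop.

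Let $\beta_k=\beta(2^{k+1})=O(k)$. All counts in epoch $k$ are below $2^{k+1}$. When $P\in\mathcal M_t$, the triangle inequality gives $N_t(y)d_y(P,Q)\le4\beta_k$ for every $Q\in\mathcal M_t$ and every $y$. Thus, in epoch $k$,
$$\bar h_t(x)\le\omega\big(x;\,N_t/(4\beta_k)\big).\tag{8}$$

*Step 1: typical behavior.* For $x\in B_{i+1}\setminus B_i$, fix a *route*: a shortest path through $B_i$ from $s_0$ to the state of $x$, followed by $x$. Call a probe *lucky for $x$* if its random part follows this route until the route is completed or the probe is cut short. Probes that never take place also count as lucky.

Given the past, a probe is lucky for $x$ with probability at least $q=(p/|\mathcal A|)^{|\mathcal S|}$, where $p$ is the least positive entry of $P$. We claim that, almost surely, the following hold in all sufficiently late epochs $k$.

- **(E1)** Every fallback call lasts at most $k^2$ steps.
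- **(E2)** Any $k^2$ consecutive steps that use only pairs of a loop $C$ use every pair of $C$.
- **(E3)** In every stage, for every $x\in B$ and $m\ge k$, at least $qm/2$ of the first $m$ probes are lucky for $x$.

Assumption 1 applies at every intermediate history. By repeated use of Markov's inequality, a given call therefore violates (E1) with probability at most $2^{-\lfloor k^2/(2D_P)\rfloor}$. By irreducibility, a given loop and starting time violate (E2) with probability $e^{-\Omega(k^2)}$. The epoch has at most $2^k$ calls and starting times. By comparison with a binomial variable and the Chernoff bound, (E3) fails with probability at most $KL_k\sum_{m\ge k}e^{-qm/8}$. All these bounds are summable over $k$, and the Borel–Cantelli lemma proves the claim.

We now work on the event of Proposition 1, intersected with this almost sure event. By (E1), the survey is completed in every late epoch.

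*Step 2: the explorable set is learned.* Call a sequence *rapid* if it eventually exceeds every power of $k$.

**Lemma 4.** *For each $x\in B$, the count of $x$ at the start of epoch $k$ is rapid. So is $1/\max_t\bar h_t(x)$, where $t$ ranges over epoch $k$.*

*Proof.* Suppose the counts are rapid on $B_i$, which is vacuous for $i=0$. Let $x\in B_{i+1}$. If $i=0$, then $\bar h_t(x)=0$. If $i\ge1$, then (8), Lemma 1(i), and $\beta_k=O(k)$ show that $1/\max_t\bar h_t(x)$ is rapid.

Fix an integer $u\ge1$. Since $1/\eta_k=O(k^4)$, for large $k$ no pair of $B_{i+1}$ is refused during the first $k^u\le2^{\sqrt k}$ probes of the survey. By (E3), at least $qk^u/2$ of these probes are lucky for $x$. The route to $x$ lies in $B_{i+1}$, so each such probe executes $x$. As $u$ is arbitrary, the counts are rapid on $B_{i+1}$. $\blacksquare$

It follows that $B\subset\mathcal X_k$ for large $k$. A travel stage makes at most $k|\mathcal S|$ requests, so it refuses no pair of $B$. By (E3), every travel to a loop in $B$ therefore succeeds unless the epoch ends.

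*Step 3: the optimal loops are recognized.* In the absence of an accident, pairs with positive hazard are almost surely used finitely often. After the last such use and the next visit to $s_0$, only pairs of $Z$ are used. Hence $\mathcal X_k\subset Z$ for large $k$.

On $\mathcal X_k$, the empirical transition probabilities have error at most $2\sqrt{\beta_k/k^4}=o(1/k)$. Their supports are therefore eventually correct, and the listed loops are exactly the loops contained in $\mathcal X_k$. The stationary distribution of an irreducible chain is locally Lipschitz in its transition matrix, so the empirical gains also have error $o(1/k)$. Since $B$ contains an optimal loop, in all late epochs a listed loop is favored if and only if it is optimal.

*Step 4: a completed level yields an impasse.* Suppose level $j$ is completed in a late epoch $k$. The count of a pair in $B$ stays in $[1,2^{k+1})$, so it can double in at most $k$ sweeps. Among the $Kk+1$ sweeps of the level, there is thus one in which no such count doubles.

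Let $N$ be the counts at the start of that sweep. During the sweep, each $x\in B$ is used fewer than $N(x)$ times. Set
$$n=\frac{N\mathbf 1_B}{4\beta_k},\qquad\eta'_k=\frac{\eta_k}{4\beta_kk^2}.$$
Since $1/\eta'_k=O(k^7)$, Lemma 4 gives $n\in[1/\eta'_k,2^k]^B$.

Let $C\subset B$ be a loop, and let $\ell$ be the length of its run in this sweep. By (E2), each pair of $C$ is used at least $\lfloor\ell/k^2\rfloor$ times in the run. Hence $\lfloor\ell/k^2\rfloor\le N(C)-1$, which gives
$$\ell+1\le k^2N(C)=4\beta_kk^2\,n(C).\tag{9}$$
The run ended in one of two ways.

- *A request was refused.* By (8), each of the $\ell+1$ requests costs at most $\omega(C;n)$. Thus $\eta_k<(\ell+1)\,\omega(C;n)$, and (9) shows that $C$ is $\eta'_k$-blocked at $n$.
- *The run reached its length limit.* Then $C$ is not favored, hence suboptimal, and $\ell=2^j$. By (9), $n(C)\ge2^j/(4\beta_kk^2)$.

Put $R=2^j/(4\beta_kk^2)$. Either $R<1$, or $n$ is a $(2^k,\eta'_k,R)$-impasse. In both cases $R\le\Gamma(2^k,\eta'_k)$. By (6), every completed level therefore satisfies
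$$2^j\le R_k:=4\beta_kk^2\,(\eta_k')^{-a}\,2^{\rho k}.\tag{10}$$

*Step 5: summing the regret.* If all levels are completed, then (10) bounds the length $2^k$ of the whole epoch by $R_k$.

Otherwise, every level that is started has $2^j\le2R_k$. Runs on favored loops have $\Delta=0$. Steps with $\Delta>0$ thus belong to the survey, to travel, or to runs on other loops. By (E1), their number is at most
$$\big(\lceil2^{\sqrt k}\rceil+kL_k\big)\big(k^2+|\mathcal S|\big)+2L_kR_k.$$

In either case, the regret of epoch $k$ is $O\big(k^{7a+5}(2^{\rho k}+2^{\sqrt k})\big)$. Summing over $k\le\log_2(T+1)$ proves (c) with $b=7a+7$. $\blacksquare$

### D. When the exponent is fractional

The next result shows that two common kinds of prior knowledge allow only the extreme exponents.

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

*(i) If some optimal loop $C\subset B$ has $\omega(C;m\mathbf 1_B)=0$ for some $m$, then $\rho=0$.*

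*(ii) If the positive hazards of the models in $\mathcal M$ are bounded away from zero, then $\rho=0$ when $B$ contains an optimal loop, and $\rho=1$ otherwise.*

*(iii) If $\mathcal M$ is convex, then $\rho=0$ when some optimal loop in $B$ has zero hazard under every model, and $\rho=1$ otherwise.*

*Proof.* In (i), for $\eta<1/m$ no vector in $[1/\eta,T]^B$ blocks $C$, so $\Gamma=1$.

In (ii), $\omega(x;m\mathbf 1_B)$ tends to zero for $x\in B$ and hence vanishes for large $m$. The first case follows from (i). The second was shown at the start of Section IV-C.

The first case of (iii) also follows from (i). In the second, each optimal loop $C\subset B$ has a pair $x$ and a model $Q$ with $h_Q(x)>0$. The mixture $Q'=P+(Q-P)/(2T)$ belongs to $\mathcal M$ and satisfies $d_y(P,Q')\le1/T$ for all $y$. Thus $T\,\omega(C;T\mathbf 1_B)\ge h_Q(x)/2$. For small $\eta$ and large $T$, the vector $T\mathbf 1_B$ is then a $(T,\eta,T)$-impasse, so $\rho=1$. $\blacksquare$

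By (i), when $0<\rho<1$, no amount of data on the explorable set rules out the models under which an optimal loop in it is hazardous. Algorithm 1 nevertheless acts optimally at all but a vanishing fraction of times. Case (ii) includes finite classes, as in [7], and classes with a known minimum transition probability, as in [6].

Case (iii) includes the class of all models for which a given stationary fallback works. A learner that knows nothing more cannot be safe at small risk and have sublinear regret, unless fallback actions already suffice for optimality. This applies to the model-free primal-dual method of [1], however large its initial multiplier.

Theorem 1 has limitations. It concerns finite systems with a fallback, and its constants and starting times depend on the model. Algorithm 1 enumerates loops and optimizes over $\mathcal M$, so we make no claim of computational efficiency.

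## V. A Worked Example

Consider two safe states $0$ and $1$, with $s_0=0$, and one unsafe state. The actions are $0,\dots,J$ with $J\ge1$, and each has the same effect in both safe states. The unknown parameter is $\theta\in[-1/4,1/4]^{J+1}$.

Action $0$ has no hazard and serves as the fallback. Action $i\ge1$ has hazard $\max\{\theta_{i-1},0\}^{p_i}$, where $p_i>0$ is rational. If action $i$ causes no accident, the next state is $1$ with probability $1/2+\theta_i$. Action $J$ earns reward one and the others earn zero. Each action thus measures the quantity that endangers the next. Hazards of this order arise when a clearance falls short by $\theta$ and the disturbance is a sum of $p_i$ independent uniform terms.

**Proposition 3.** *At $\theta=0$,*
$$\rho=\min\Big\{1,\ \max_{1\le i\le J}\ \prod_{j=i}^{J}\frac{2}{p_j}\Big\}.$$

*Proof.* A loop is a choice of one action in each state, and only $(J,J)$ is optimal. Let $n_i$ be the smaller of the two entries of $n$ for action $i$. For a pair $x$ with action $i$, we have $\|P(\cdot|x)-Q(\cdot|x)\|_1\ge2|\theta_i|$, so $d_x\ge\theta_i^2$. The residual hazard of action $i\ge1$ is therefore at most $n_{i-1}^{-p_i/2}$. In particular, $B=\mathcal X$.

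Define
$$w_0=1,\qquad w_i=\min\{1,\,w_{i-1}p_i/2\}\ \ (0<i<J),\qquad w_J=w_{J-1}p_J/2.$$
Then $w_J=\min_{1\le i\le J}\prod_{j=i}^J(p_j/2)$, and we must show $\rho=\min\{1,1/w_J\}$.

At a $(T,\eta,R)$-impasse, the loops $(i,i)$ give
$$n_0\ge R,\qquad n_i\ge\min\{R,\ \eta\,n_{i-1}^{p_i/2}\}\ \ (0<i<J),\qquad T\ge n_J\ge\eta\,n_{J-1}^{p_J/2}.$$
Hence $T\ge c(\eta)R^{w_J}$ for some $c(\eta)>0$, which proves the upper bound.

Conversely, take $R=T^{\min\{1,1/w_J\}}$ and $n(s,i)=R^{w_i}$. These entries lie in $[1/\eta,T]$ for large $T$. Call $i\ge1$ *tight* if $w_i=w_{i-1}p_i/2$. Fix $c\in(0,1/4]$ with $2c^{p_i}\le1$ for all $i$.

For tight $i$, consider the model whose only nonzero parameter is $\theta_{i-1}=u:=c\,n_{i-1}^{-1/2}$. Its squared Hellinger distance from $P$ is at most $4u^2$ on action $i-1$, at most $2u^{p_i}$ on action $i$, and zero elsewhere. It therefore lies in $\mathcal M(n)$, and it gives action $i$ hazard $c^{p_i}/n_i$.

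For $\eta\le\min_ic^{p_i}$, every loop with a tight least-sampled action is thus blocked. This includes $(J,J)$. Every other loop is suboptimal and has $n(C)=R$. So $n$ is an impasse, which proves the lower bound. $\blacksquare$

With $J=1$ the exponent is $\min\{1,2/p_1\}$. Together with Proposition 2, this shows that every rational in $[0,1]$ occurs. A cubic hazard costs regret $T^{2/3}$. A quadratic hazard forces linear regret, although the fallback measures $\theta_0$ to any precision at no risk.

The costs also compound. With $J=2$ and $p_2=4$, the exponent is $1/2$ for $p_1=2$ but $1$ for $p_1=1$. In the second case, the experiment that would justify the optimal action cannot itself be repeated safely often enough.

## VI. Conclusions

We have determined the optimal regret exponent of learning on a single trajectory that must stay safe forever, for finite systems with a fallback and semialgebraic prior knowledge. The exponent is rational, is defined by the impasse problem (5), and is attained on every model by one algorithm. It depends on how fast the plausible hazard decays relative to the evidence that can be collected safely. Open problems include removing the fallback, treating continuous states and actions, and finding efficient algorithms for structured classes.
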